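# The Exact Angle between the Sparse and Low-Rank Descent Cones and the Rate of Alternating Projected Gradient Descent in Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the angle $\theta$ between the descent cone of the nuclear norm at a $d\times d$ matrix of rank $r$ and the reflected descent cone of the $l_1$-norm at an $s$-sparse matrix. Several analyses of superposition models treat this angle as a constant. We show that $\sin^2\theta\le\min\{1/r,d/s\}$ for every pair of matrices. For generic pairs we derive an asymptotically exact formula, which moves from $1/(r+1)$ when $s\ll rd$ to $2d/(\pi s)$ when $s\gg rd$. This gives the exact worst-case rate of alternating projected gradient descent (AltPGD) in robust PCA. For well-conditioned vector autoregressive (VAR) models with generic sparse plus low-rank transition matrices, we prove that AltPGD converges linearly given $O(d)$ samples, and that halving its error takes of order $r+s/d$ iterations in the worst case. The transition matrix is recovered at the parametric rate up to a logarithm. The two components lose a factor of order at most $\sqrt{r+s/d}$, and an example shows that this loss occurs.

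## 1 Introduction

Large systems of time series often combine a few common factors with a sparse network of direct links. This leads to VAR models whose transition matrix is the sum of a low-rank and a sparse matrix [1, 2]. The same decomposition underlies robust PCA [3, 4]. Convex methods can separate the two components when no descent direction of one norm cancels a descent direction of the other. Their speed and stability depend on how nearly such a cancellation occurs, which is measured by an angle between two cones.

This angle has mostly entered the literature as a hypothesis. Yang and Ravikumar [5] limit the interaction of the components by a structural incoherence condition. Gu and Banerjee [6] assume a lower bound on the angle, and their error bound grows with its inverse square. Lv, Cui and Liu [1] use a structural incoherence condition to obtain a dimension-free linear rate for AltPGD, with contraction factor $1/4$ in robust PCA. McCoy and Tropp [7] study when two cones intersect after one of them is randomly rotated in $\mathbb R^{d^2}$, a model that discards the row and column structure.

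Little is known about the size of the angle for actual sparse and low-rank matrices. The stability bounds obtained from dual certificates carry factors $d$ [8] or $\sqrt d$ [9]. Krahmer and Stöger [10] show that factors of this kind reflect the geometry of matrix completion and blind deconvolution, where a cone is compared with a subspace. We know of no result that gives even the order of the angle between the two descent cones.

In this paper, we first compute the angle, including its leading constant. Its inverse square has the order of $r+s/d$, the number of parameters per time series. The angle is asymptotically attained by moving a soft-thresholded singular vector between the two components within a single row.

We then apply the result to AltPGD. We find its exact worst-case contraction factor in robust PCA, and we prove a linear convergence guarantee for VAR models under an assumption that holds in standard random models. Lower bounds show that the growth of both the iteration count and the statistical error is real.

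## 2 Problem formulation

We observe a stationary sequence $x_0,\dots,x_n\in\mathbb R^d$, $d\ge2$, with
$$x_{t+1}=\Gamma_\star^\top x_t+e_{t+1},\qquad e_t\overset{iid}{\sim}\mathcal N(0,\Sigma_e).$$
Stacking the samples as rows gives $Y=X\Gamma_\star+E$. We suppose that $\Gamma_\star=S_\star+L_\star$. The matrix $S_\star$ has support $\Omega$ of size $s\ge1$. The matrix $L_\star$ has rank $r\ge1$ and singular vectors $U,V\in\mathbb R^{d\times r}$. The estimator of [1] is
$$\min_{S\in\mathcal K_S,\,L\in\mathcal K_L} f_n(S,L)=\frac1{2n}\|Y-X(S+L)\|_F^2, \tag{1}$$
where $\mathcal K_S=\{S:\|S\|_1\le\|S_\star\|_1\}$ and $\mathcal K_L=\{L:\|L\|_*\le\|L_\star\|_*\}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Let $P_U,P_V$ be the projections onto the ranges of $U,V$, and define the subspace $T$ by $\mathcal P_{T^\perp}H=(I-P_U)H(I-P_V)$. Set
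$$\nu=\frac sd,\qquad D=r+\nu,\qquad F=\frac{\operatorname{sign}(S_\star)}{\sqrt d},\qquad Q=UV^\top,$$
so that $\|F\|_F^2=\nu$ and $\|Q\|_F^2=r$. With
$$a(H)=\|\mathcal P_{\Omega^c}H\|_1/\sqrt d,\qquad b(H)=\|\mathcal P_{T^\perp}H\|_*,$$
the closed descent cones of the two norms are
$$\mathcal C_S=\{A:a(A)\le-\langle F,A\rangle\},\qquad \mathcal C_L=\{B:b(B)\le-\langle Q,B\rangle\}.$$
Our object of study is the angle $\theta$ defined by
$$\cos\theta=\max\{-\langle A,B\rangle: A\in\mathcal C_S,\ B\in\mathcal C_L,\ \|A\|_F=\|B\|_F=1\}.$$
Since $\mathcal C_L$ contains a line, $\theta\in[0,\pi/2]$. Taking minima over $A\in\mathcal C_S$ and $B\in\mathcal C_L$, we have
$$\sin\theta=\min\frac{\|A+B\|_F}{\|A\|_F}=\min\frac{\|A+B\|_F}{\|B\|_F},\qquad 1-\cos\theta=\min\frac{\|A+B\|_F^2}{\|A\|_F^2+\|B\|_F^2}. \tag{2}$$

## 3 The angle between the two descent cones

We begin with a bound that needs no assumption.

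**Proposition 1.** *For every pair $(S_\star,L_\star)$ and every unit vector $v$ in the range of $V$,*
$$\sin^2\theta\le\min\Big\{\frac1r,\frac{\|v\|_1^2}{s}\Big\}\le\min\Big\{\frac1r,\frac1\nu\Big\}\le\frac2D .$$

**Remark 1** (Structural incoherence). Assumption 3 of [1] splits the covariance $\Sigma_x$ of $x_t$ into four blocks and asks each to have norm at most $\kappa_{\min}/8$, where $\kappa_{\min}\le\lambda_{\min}(\Sigma_x)$. The blocks sum to $\Sigma_x$, so no model satisfies it. The proof in [1] uses only a consequence for the two cones, which in robust PCA reads $\cos\theta\le1/4$. Proposition 1 excludes this too whenever $r\ge2$ or $s\ge2d$. For the simulation parameters $d=100$, $s=3500$ of [1], it gives $\cos\theta>0.98$.

To state our assumption, we introduce the norms
$$\|M\|_{(S)}=\max\{\|\mathcal P_\Omega M\|_F,\sqrt d\,\|\mathcal P_{\Omega^c}M\|_\infty\},\qquad \|M\|_{(L)}=\max\{\|\mathcal P_TM\|_F,\|\mathcal P_{T^\perp}M\|\}.$$

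**Assumption 1** ($\epsilon$-genericity).

- **(G1)** *For every unit vector $w$ in the range of $U$ or of $V$, the empirical distribution of the entries of $\sqrt d\,w$ is within $\epsilon$ of $\mathcal N(0,1)$ in the Wasserstein distance $W_2$.*
- **(G2)** *We have $r\le\epsilon d$, and each row and column of $S_\star$ has at most $\epsilon d$ nonzero entries.*
- **(G3)** *There are matrices $W_L,W_S$ with*
$$\|W_L\|_{(S)}\le\epsilon,\qquad \|W_L-Q\|_{(L)}\le\epsilon,\qquad \|W_L-Q\|_F\le\epsilon\sqrt r,$$
$$\|W_S\|_{(L)}\le\epsilon,\qquad \|W_S-F\|_{(S)}\le\epsilon,\qquad \|W_S-F\|_F\le\epsilon\sqrt\nu .$$

The assumption does not involve the singular values of $L_\star$ or the magnitudes of the nonzero entries of $S_\star$. Condition (G3) asks for the two halves of a dual certificate as in [4], together with control of their Frobenius norms. The assumption holds in the usual random models.

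**Proposition 2.** *There is an absolute constant $c_0>0$ with the following property. Let $1/\log d\le\epsilon\le1$ and $\delta=c_0\epsilon^4$. Let $U,V$ be independent and uniformly distributed, with $r\log^2d\le\delta d$. Then Assumption 1 holds with probability tending to one as $d\to\infty$ in either of these cases:*

*(a) $S_\star$ is deterministic, $\|\operatorname{sign}(S_\star)\|^2\le\delta d$ and $rs\le\delta d^2$;*

*(b) each entry belongs to $\Omega$ with probability $p\in[1/d,\delta]$ and carries a uniform sign, with all choices independent of each other and of $U,V$.*

For $g\sim\mathcal N(0,1)$ and $t>0$, define
$$\psi(t)=\mathbb P(|g|\le t),\qquad \gamma(t)=\frac{t}{\mathbb E\big[\,|g|-t\ \big|\ |g|>t\,\big]}.$$
The denominator decreases in $t$ by log-concavity, so $\gamma$ increases from $0$ to $\infty$. Hence there is a unique $t_\star>0$ with
$$\psi(t_\star)+\nu\,\gamma(t_\star)=r+1. \tag{3}$$
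Our main result expresses the angle through $t_\star$.

**Theorem 1.** *There are an absolute constant $\epsilon_0>0$ and a universal function $\eta$, with $\eta(\epsilon)\to0$ as $\epsilon\to0$, such that Assumption 1 with $\epsilon\le\epsilon_0$ implies $c/D\le\sin^2\theta\le2/D$ and*
$$(1-\eta(\epsilon))\,\frac{\psi(t_\star)}{r+1}\ \le\ \sin^2\theta\ \le\ (1+\eta(\epsilon))\,\frac{\psi(t_\star)}{r+1}. \tag{4}$$

**Remark 2** (Two regimes). The relative error in (4) is uniform in $r$, $s$ and $d$. Since $\psi(t)/\gamma(t)\to2/\pi$ as $t\to0$, letting $\epsilon\to0$ gives
$$\sin^2\theta\sim\frac1{r+1}\quad(s\ll rd),\qquad\qquad \sin^2\theta\sim\frac2\pi\cdot\frac ds\quad(s\gg rd).$$
In the first regime the angle is attained by moving one entry between the components, and in the second by moving one whole row. For $r=1$ and $s\ll d$, the angle tends to $45^\circ$.

**Remark 3** (Role of the Gaussian profile). Ordinary incoherence cannot replace (G1). If the columns of $V$ are the normalized indicators of $r$ equal groups, then $V$ is perfectly incoherent. Yet Proposition 1 gives $\sin^2\theta\le1/(r\nu)$, which can be far below $1/D$.

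**Remark 4** (Related works). The device of entering the nuclear norm cone by subtracting a multiple of $UV^\top$ comes from Krahmer and Stöger [10]. The certificates in Proposition 2(b) adapt those of [4], which use the golfing scheme of Gross [11]. Uniform Gaussianity of low-dimensional projections, as in (G1), is known from projection pursuit [12]. The main new step is Lemma 1(ii), which reduces the problem from matrices to single rows with no loss in the constant.

## 4 Sparse plus low-rank transition matrices estimation with AltPGD

In this part, we study the algorithm of [1].

---
**Algorithm 1** AltPGD

**Input:** $(S_0,L_0)\in\mathcal K_S\times\mathcal K_L$ and a step size $\mu$.

**for** $k=0,1,\dots$ **do**

$\qquad S_{k+1}=\mathcal P_{\mathcal K_S}(S_k-\mu\nabla_Sf_n(S_k,L_k))$

$\qquad L_{k+1}=\mathcal P_{\mathcal K_L}(L_k-\mu\nabla_Lf_n(S_k,L_k))$

---

We write $\Theta=(S,L)$, $\|\Theta\|_F^2=\|S\|_F^2+\|L\|_F^2$ and $\Delta_k=\|\Theta_k-\Theta_\star\|_F$. In noiseless robust PCA, the angle determines the rate exactly. The analogous fact for alternating projections between subspaces is classical [13].

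**Corollary 1.** *Run AltPGD on the loss $\frac12\|S+L-\Gamma_\star\|_F^2$ with $0<\mu\le1$. For every $k$,*
$$\sup_{\Theta_0\ne\Theta_\star\ \mathrm{feasible}}\ \frac{\Delta_k}{\Delta_0}=\big(1-\mu(1-\cos\theta)\big)^k .$$
*In particular, for $\mu=1$ and $\epsilon$-generic pairs with $\epsilon\to0$, the squared contraction factor is $1-(1+o(1))\psi(t_\star)/(r+1)$.*

For the VAR model we use the spectral bounds of [1, 14].

**Assumption 2** (Stability). *The spectral radius of $\Gamma_\star$ is less than one. At all frequencies, the spectral density $f_x$ satisfies $\kappa_{\min}I\preceq2\pi f_x\preceq\kappa_{\max}I$ with $\kappa_{\min}>0$. We set $\kappa=\kappa_{\max}/\kappa_{\min}$.*

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $\epsilon\le\epsilon_0$, and let $n\ge C\kappa^2d$ and $\mu=1/(3\kappa_{\max})$. With probability at least $1-Cd^{-10}$, for all feasible starting points and all $k$,*
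$$\|S_k+L_k-\Gamma_\star\|_F\le\max\{\sqrt2\,\rho^k\Delta_0,\ \xi\},\qquad \Delta_k\le\max\{\rho^k\Delta_0,\ C\sqrt D\,\xi\}.$$
*Here*
$$\rho=\Big(1+\frac{1-\cos\theta}{24\kappa}\Big)^{-1/2}\le1-\frac{c}{\kappa D},\qquad \xi=C\,\frac{\sqrt{\kappa_{\max}\|\Sigma_e\|}}{\kappa_{\min}}\sqrt{\frac{s\log d+rd(1+\epsilon^2\log d)}{n}} .$$

The next theorem shows that the dependence of $\rho$ on $D$ is necessary for every instance. It includes the step size $1/\kappa_{\max}$ used in [1].

**Theorem 3.** *Fix a model satisfying Assumption 2 and a step size $0<\mu\le1/\kappa_{\max}$. The following bounds hold with probability tending to one as $n\to\infty$.*

*(i) For a suitable deterministic feasible $\Theta_0\ne\Theta_\star$, we have $\Delta_k\ge\Delta_0/2$ for all $k\le D/8-2$.*

*(ii) Suppose $L_\star=\sigma Q$. Let $H$ consist of one entry of $S_\star$, of magnitude $h\le\sigma r$, and suppose $\|(S_\star-H,L_\star)\|_F\le h/100$. Then, starting from $\Theta_0=0$, we have $\Delta_k\ge\Delta_0/5$ for all $k\le r/2$.*

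The two statistical errors in Theorem 2 are also attained.

**Theorem 4.** *For every $\epsilon\in(0,\epsilon_0]$ there are $c_\epsilon,d_\epsilon>0$ with the following property. For $d\ge d_\epsilon$ and $1\le r\le\sqrt d$, there is an $\epsilon$-generic model with $s\le d$, $\|\Gamma_\star\|\le1/2$ and $\Sigma_e=I$ in which, for all sufficiently large $n$, with probability at least $0.9$, every minimizer of (1) satisfies*
$$\|\hat S+\hat L-\Gamma_\star\|_F\ge c_\epsilon\sqrt{\frac{rd\log d}{n}},\qquad \|\hat S-S_\star\|_F\ge c_\epsilon\sqrt r\,\sqrt{\frac{rd\log d}{n}} .$$

**Remark 5** (Sharpness). For bounded $\kappa$, Theorems 2 and 3 show that the worst-case number of iterations needed to halve the error has order $r+s/d$. Theorem 4 shows that the Gaussian widths of the two cones do not simply add. Their sum would give an error $O(\sqrt{(s\log d+rd)/n})$, as in [1, Theorem 2]. For $r=\lfloor\sqrt d\rfloor$, the error of $\hat S$ is larger by a factor of order $d^{1/4}\sqrt{\log d}$.

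**Remark 6** (Comparison with related works). The bounds based on spikiness [2, 15] contain a term that persists as $n\to\infty$, whereas $\xi\to0$. The bound of [6] for independent designs amplifies the noise by $\theta^{-2}\asymp D$, and Theorem 2 reduces this to $\theta^{-1}$, up to a logarithm. Our condition $n\gtrsim\kappa^2d$ is also weaker than the sample condition of [1], which is of order at least $\kappa^2rd$. For a directly observed matrix, bounds without a persistent term are known for penalized programs [16, 17]. Chen et al. [17] also discuss how deterministic signs can degrade such a program, and Theorem 4 uses aligned signs as well.

**Remark 7** (Limitations). The proof gives no explicit rate for $\eta$. We also do not determine whether the factor $\sqrt D$ in Theorem 2 is needed when the signs of $S_\star$ are random.

## References

[1] X. Lv, W. Cui and Y. Liu. Linear convergence of gradient methods for estimating structured transition matrices in high-dimensional vector autoregressive models. *NeurIPS*, 2021.

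[2] S. Basu, X. Li and G. Michailidis. Low rank and structured modeling of high-dimensional vector autoregressions. *IEEE Trans. Signal Process.*, 2019.

[3] V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 2011.

[4] E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[5] E. Yang and P. Ravikumar. Dirty statistical models. *NeurIPS*, 2013.

[6] Q. Gu and A. Banerjee. High dimensional structured superposition models. *NeurIPS*, 2016.

[7] M. McCoy and J. Tropp. Sharp recovery bounds for convex demixing, with applications. *Found. Comput. Math.*, 2014.

[8] Z. Zhou, X. Li, J. Wright, E. Candès and Y. Ma. Stable principal component pursuit. *ISIT*, 2010.

[9] R. Wong and T. Lee. Matrix completion with noisy entries and outliers. *J. Mach. Learn. Res.*, 2017.

[10] F. Krahmer and D. Stöger. On the convex geometry of blind deconvolution and matrix completion. *Comm. Pure Appl. Math.*, 2021.

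[11] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.

[12] P. Bickel, G. Kur and B. Nadler. Projection pursuit in high dimensions. *PNAS*, 2018.

[13] S. Kayalar and H. Weinert. Error bounds for the method of alternating projections. *Math. Control Signals Systems*, 1988.

[14] S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, 2015.

[15] A. Agarwal, S. Negahban and M. Wainwright. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Ann. Statist.*, 2012.

[16] D. Hsu, S. Kakade and T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inf. Theory*, 2011.

[17] Y. Chen, J. Fan, C. Ma and Y. Yan. Bridging convex and nonconvex optimization in robust PCA: Noise, outliers, and missing data. *Ann. Statist.*, 2021.

[18] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

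[19] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.

[20] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[21] A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[22] E. Zarantonello. Projections on convex sets in Hilbert space and spectral theory. In *Contributions to Nonlinear Functional Analysis*, 1971.

# Supplementary Material

The directional derivative of a norm is bounded by that norm. Hence $a(H)+\langle F,H\rangle\le\|H\|_1/\sqrt d$ and $b(H)+\langle Q,H\rangle\le\|H\|_*$. It follows that, for every $H$,
$$H-\frac{\|H\|_1}{\nu\sqrt d}F\in\mathcal C_S,\qquad H-\frac{\|H\|_*}{r}Q\in\mathcal C_L. \tag{5}$$

## A Proof of main theorems

### A.1 Proof of Theorem 1

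Let $m_j(t)=\mathbb E(|g|-t)_+^j$, so that $\gamma=t(1-\psi)/m_1$. Gaussian integration by parts gives $\mathbb E|g|(|g|-t)_+=1-\psi$. Therefore
$$m_2+tm_1=1-\psi,\qquad \frac{m_2}{1-\psi}+\frac{t^2}{\gamma}=1,\qquad m_2-(1-\psi)^2+\gamma m_1^2=\psi m_2. \tag{6}$$

We use two lemmas, which are proved in Section C.

**Lemma 1.** *Suppose (G1) and (G2) hold.*

*(i) For all $H$ and $t>0$, $\ \|\mathcal P_TH\|_F\le2\big(\sqrt{m_2(t)}+\epsilon+t\sqrt\epsilon\big)\|H\|_F+2t\,a(H)$.*

*(ii) Along any sequence of instances and matrices with $\epsilon\to0$ and $\|H\|_F+a(H)=O(1)$, for each fixed $t>0$,*
$$\|\mathcal P_TH\|_F\le\sqrt{m_2(t)}\,\|H\|_F+t\,a(H)+o(1).$$

**Lemma 2.** *Suppose Assumption 1 holds with $\epsilon\le\epsilon_0$. For all $A\in\mathcal C_S$, $B\in\mathcal C_L$ and $Z=A+B$,*
$$\|A\|_F+\|B\|_F+a(A)+b(B)\le C\sqrt D\,\|Z\|_F,\qquad |\langle Q,A\rangle|+|\langle F,B\rangle|\le C\epsilon\sqrt D\,\|Z\|_F.$$
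*Moreover, $|\langle Q,F\rangle|\le2\epsilon\sqrt{r\nu}$.*

Lemma 2 and Proposition 1 give $c/D\le\sin^2\theta\le2/D$.

To prove (4), it suffices to show that $(r+1)\sin^2\theta/\psi(t_\star)\to1$ along every sequence of instances with $\epsilon\to0$. Passing to a subsequence, we may assume $t_\star\to t_\infty\in[0,\infty]$. By (3), $r\le\nu\gamma(t_\star)\le r+1$. This leaves three cases:

- If $t_\infty=\infty$, then $\nu/r\to0$, and we must show $(r+1)\sin^2\theta\to1$.
- If $0<t_\infty<\infty$, then $\nu\asymp r$, and we must show $(r+1)\sin^2\theta\to\psi(t_\infty)$.
- If $t_\infty=0$, then $\nu/r\to\infty$. By (3), $\nu\psi(t_\star)/(r+1)\to2/\pi$, so we must show $\nu\sin^2\theta\to2/\pi$.

**Lower bound.** Choose $A\in\mathcal C_S$ and $B\in\mathcal C_L$ with $\|A\|_F=1$ and $\|Z\|_F=\sin\theta$, where $Z=A+B$. Put $\alpha=-\langle F,Z\rangle$. Proposition 1 gives $\sqrt D\|Z\|_F\le\sqrt2$ and $|\alpha|\le\min\{1,\sqrt{\nu/r}\}$. By Lemma 2,
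$$a(A)\le-\langle F,A\rangle=\alpha+o(1),\qquad b(B)\le-\langle Q,Z\rangle+o(1).$$
Since $Q\in T$, the Cauchy–Schwarz inequality yields
$$\|\mathcal P_{T^\perp}A\|_F\le b(B)+\|\mathcal P_{T^\perp}Z\|_F\le\sqrt r\|\mathcal P_TZ\|_F+\|\mathcal P_{T^\perp}Z\|_F+o(1)\le\sqrt{r+1}\,\|Z\|_F+o(1). \tag{7}$$

Suppose $t_\infty=\infty$. Then $a(A)\to0$, and Lemma 1(ii) with arbitrarily large $t$ gives $\|\mathcal P_TA\|_F\to0$. So (7) gives $(r+1)\sin^2\theta\ge1-o(1)$.

Suppose $t_\infty<\infty$, so that $\nu$ is bounded away from zero. Set
$$A'=A+\frac\alpha\nu F,\qquad Z'=A'+B,\qquad x=\frac{\alpha^2}{\nu},\qquad y=\|Z'\|_F^2 .$$
Then $Z'\perp F$, and
$$x+y=\sin^2\theta,\qquad \|A'\|_F^2=1-x+o(1),\qquad a(A')^2=a(A)^2\le\nu x+o(1).$$
Also $|\langle Q,Z'-Z\rangle|\le2\epsilon|\alpha|\sqrt{r/\nu}\le2\epsilon$. Thus (7) remains valid for $A'$ and $Z'$, which gives
$$\|\mathcal P_{T^\perp}A'\|_F^2\le(r+1)y+o(1).$$
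For fixed $t>0$, Lemma 1(ii), the Cauchy–Schwarz inequality and the second identity in (6) give
$$\|\mathcal P_TA'\|_F^2\le(1-\psi(t))\|A'\|_F^2+\gamma(t)\,a(A')^2+o(1).$$
Adding the last two bounds yields $\psi(t)(1-x)\le(r+1)y+\nu\gamma(t)x+o(1)$. Hence
$$\max\{r+1,\ \psi(t)+\nu\gamma(t)\}\,\sin^2\theta\ge\psi(t)-o(1).$$
If $t_\infty>0$, take $t=t_\infty$; by (3) the maximum is $(1+o(1))(r+1)$, as required. If $t_\infty=0$, we obtain $\liminf\nu\sin^2\theta\ge\psi(t)/\gamma(t)$ for every $t>0$, and we let $t\to0$.

**Upper bound.** If $t_\infty=0$, apply Proposition 1 and note that $\|v\|_1^2/d\to2/\pi$ by (G1).

If $t_\infty=\infty$, let $\iota_1,\dots,\iota_d$ be the standard basis and pick $(i,j)\in\Omega$. Set
$$A=-\operatorname{sign}(S_\star)_{ij}\,\iota_i\iota_j^\top\in\mathcal C_S,\qquad B=\frac r{r+1}\Big(-A-\frac Qr\Big).$$
Then $B\in\mathcal C_L$ by (5), and $A+B=(A-Q)/(r+1)$. Lemma 2 gives $\langle Q,A\rangle=o(1)$, so $\|A+B\|_F^2=(1+o(1))/(r+1)$.

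Finally let $t=t_\infty\in(0,\infty)$. Take a unit vector $v$ in the range of $V$, and define $z_j=\operatorname{sign}(v_j)(|v_j|-t/\sqrt d)_+$. By (G1),
$$\|z\|_2^2\to m_2,\qquad \alpha:=\|z\|_1/\sqrt d\to m_1,\qquad \langle v,z\rangle\to1-\psi .$$
So $z^\perp=(I-P_V)z$ satisfies $\|z^\perp\|_2^2\le m_2-(1-\psi)^2+o(1)$. Choose a row $i$ with $\|U^\top\iota_i\|_2^2\le r/d\le\epsilon$, and set
$$A=\iota_iz^\top-\frac\alpha\nu F,\qquad B=-\iota_i\Big(z-\frac{z^\perp}{r+1}\Big)^\top-\frac\beta rQ,\qquad \beta=\frac{r\|z^\perp\|_2}{r+1}+\sqrt\epsilon .$$
We have $A\in\mathcal C_S$ by (5). We have $B\in\mathcal C_L$ because $b(B)\le\beta-\sqrt\epsilon\le-\langle Q,B\rangle$. Their sum is
$$A+B=\frac{\iota_i(z^\perp)^\top}{r+1}-\frac\beta rQ-\frac\alpha\nu F .$$

Each of the three terms has norm $O(r^{-1/2})$, and the first two are orthogonal. The cosine between the last two is at most $2\epsilon$ in absolute value. By (G2), the cosine between $F$ and any matrix supported on one row is at most $\sqrt{\epsilon/\nu}$ in absolute value. Therefore $\|A\|_F^2=m_2+m_1^2/\nu+o(1)$ and
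$$(r+1)\|A+B\|_F^2=\|z^\perp\|_2^2+\frac{r+1}{\nu}m_1^2+o(1).$$
By (3), $(r+1)/\nu=\gamma+\psi/\nu+o(1)$. The third identity in (6) now bounds the right side by
$$\psi\,(m_2+m_1^2/\nu)+o(1)=\psi\|A\|_F^2+o(1).$$
Together with (2), this completes the proof. ∎

### A.2 Proof of Theorem 2

Write $\hat\Sigma=X^\top X/n$, $G=X^\top E/n$ and $\varsigma=\sqrt{\kappa_{\max}\|\Sigma_e\|/n}$. For $Z=S+L-\Gamma_\star$,
$$f_n(\Theta)-f_n(\Theta_\star)=\tfrac12\langle Z,\hat\Sigma Z\rangle-\langle G,Z\rangle. \tag{8}$$

**Lemma 3.** *Under the conditions of Theorem 2, with probability at least $1-Cd^{-10}$, we have $\frac12\kappa_{\min}I\preceq\hat\Sigma\preceq\frac32\kappa_{\max}I$ and, for all $A\in\mathcal C_S$, $B\in\mathcal C_L$ and $Z=A+B$,*
$$\langle G,Z\rangle\le C\varsigma\big(\sqrt{dD}\,\|Z\|_F+\sqrt{d\log d}\;a(A)\big).$$

We work on this event. Lemma 2 gives
$$a(A)\le-\langle F,Z\rangle+\langle F,B\rangle\le(\sqrt\nu+C\epsilon\sqrt D)\|Z\|_F .$$
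Hence $\langle G,Z\rangle\le\chi\|Z\|_F$, where $\chi=C\varsigma\sqrt{s\log d+rd(1+\epsilon^2\log d)}$.

AltPGD is projected gradient descent on $\mathcal K_S\times\mathcal K_L$ for a convex function with $3\kappa_{\max}$-Lipschitz gradient. The basic inequality for this method [18, Theorem 10.16] states that, for every feasible $\Theta'$,
$$\|\Theta_j-\Theta'\|_F^2\le\|\Theta_{j-1}-\Theta'\|_F^2-2\mu\big(f_n(\Theta_j)-f_n(\Theta')\big). \tag{9}$$
Let $\phi_j=f_n(\Theta_j)-f_n(\Theta_\star)$ and $Z_j=S_j+L_j-\Gamma_\star$. Taking $\Theta'=\Theta_{j-1}$ shows that $\phi_j$ is nonincreasing. By (8),
$$\phi_j\ge\frac{\kappa_{\min}}4\|Z_j\|_F^2-\chi\|Z_j\|_F\ge\frac{\kappa_{\min}}8\|Z_j\|_F^2-\frac{2\chi^2}{\kappa_{\min}} .$$

If $\phi_k\le2\chi^2/\kappa_{\min}$, then $\|Z_k\|_F\le\sqrt{32}\,\chi/\kappa_{\min}=:\xi$, and Lemma 2 gives $\Delta_k\le C\sqrt D\,\xi$.

Otherwise $\phi_j>2\chi^2/\kappa_{\min}$ for all $j\le k$. Then (2) gives
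$$\phi_j\ge\frac{\kappa_{\min}}{16}\|Z_j\|_F^2\ge\frac{\kappa_{\min}}{16}(1-\cos\theta)\Delta_j^2 .$$
Now (9) with $\Theta'=\Theta_\star$ yields $\Delta_j\le\rho\Delta_{j-1}$. So $\Delta_k\le\rho^k\Delta_0$ and $\|Z_k\|_F\le\sqrt2\rho^k\Delta_0$. The bound on $\rho$ follows from $1-\cos\theta\ge\frac12\sin^2\theta\ge c/D$. ∎

### A.3 Proof of Theorem 3

As $n\to\infty$, we have $\hat\Sigma\to\Sigma_x$ and $G\to0$ in probability. By continuity, each iterate converges in probability to the corresponding iterate for the loss $\frac12\|R(\Theta)\|_F^2$, where $R(\Theta)=\Sigma_x^{1/2}(S+L-\Gamma_\star)$. It therefore suffices to prove strict inequalities for the latter iterates.

Fix a feasible $\Theta'=(S',L')$, and put $R_j=R(\Theta_j)$, $R'=R(\Theta')$ and $Z'=S'+L'-\Gamma_\star$. Since $\mu\|\Sigma_x\|\le1$, we have $\mu\|R'\|_F^2\le\|Z'\|_F^2$ and $\mu\|R_i-R_j\|_F^2\le2\|\Theta_i-\Theta_j\|_F^2$. The optimality condition of the projection gives
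$$\begin{aligned}\|\Theta_{j+1}-\Theta'\|_F^2-\|\Theta_j-\Theta'\|_F^2&\le-\|\Theta_{j+1}-\Theta_j\|_F^2+2\mu\langle R_j,R'-R_{j+1}\rangle\\&\le-\tfrac\mu2\|R_j+R_{j+1}\|_F^2+2\mu\langle R_j,R'\rangle\\&\le\tfrac\mu2\|R'\|_F^2+\mu\langle R_j-R_{j+1},R'\rangle .\end{aligned}$$
Summing over $j$, we obtain
$$\|\Theta_k-\Theta'\|_F^2\le\|\Theta_0-\Theta'\|_F^2+\tfrac k2\|Z'\|_F^2+\sqrt2\,\|\Theta_k-\Theta_0\|_F\|Z'\|_F. \tag{10}$$

**(i)** We may assume $D>2$. Then $\cos\theta>0$ by Proposition 1, and so $1-\cos\theta<2/D$. Feasible directions are dense in the cones. Hence (2) provides a feasible $\Theta'$ with $\|Z'\|_F^2<\frac2D\|\Theta'-\Theta_\star\|_F^2$. Start from $\Theta_0=\Theta'$. For $k\le D/8-2$, (10) implies
$$\|\Theta_k-\Theta_0\|_F^2\le(k+2)\|Z'\|_F^2<\Delta_0^2/4,$$
so $\Delta_k>\Delta_0/2$.

**(ii)** The point $\Theta'=(S_\star-H,\ L_\star-hQ/r+H)$ is feasible. The hypotheses give
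$$\|Z'\|_F=h/\sqrt r\le h/100,\quad \|\Theta'\|_F\le1.01h,\quad \|\Theta'-\Theta_\star\|_F\ge(\sqrt2-0.01)h,\quad \Delta_0\le1.001h.$$
Suppose $\Delta_k\le\Delta_0/5$. Then $\|\Theta_k-\Theta'\|_F\ge1.2h$ and $\|\Theta_k\|_F\le1.21h$. Now (10) gives $1.44\le1.04+k/(2r)$, which forces $k>r/2$. ∎

### A.4 Proof of Theorem 4

Let $\delta=c_0\epsilon^4$ and $\ell=\lfloor\sqrt{\delta d}\rfloor$. Let $J$ equal $1/\ell$ on an $\ell\times\ell$ block and zero elsewhere, so that $\|J\|_*=1$ and $\|J\|_1=\ell$. Set $S_\star=J/4$ and $L_\star=Q/4$. For large $d$, Proposition 2(a) lets us fix $U,V$ so that the pair is $\epsilon$-generic. We have $D\le2r$, and Assumption 2 holds with $\kappa_{\min}=4/9$ and $\kappa_{\max}=4$. Also $I\preceq\Sigma_x\preceq4I$.

Define the convex, $2$-Lipschitz function
$$\Phi(N)=\max\{\langle N,M-Q/r\rangle:\ \|M\|_1\le\ell,\ \|M\|_F\le r^{-1/2}\}.$$
Let $N_0$ be a standard Gaussian matrix. Split its entries into $r\ell^2$ groups of size at least $\lfloor\sqrt d\rfloor$. Placing the weight $1/(r\ell)$ on the largest entry of each group gives an admissible $M$, so $\mathbb E\Phi(N_0)\ge c\ell\sqrt{\log d}$.

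Since $\Sigma_x\succeq I$, Jensen's inequality gives the same lower bound for $\mathbb E\Phi(\Sigma_x^{1/2}N_0)$. By the Gaussian Poincaré inequality, $\Phi(\Sigma_x^{1/2}N_0)$ has variance $O(1)$. The martingale central limit theorem gives $\sqrt n\,G\Rightarrow\Sigma_x^{1/2}N_0$. Thus, for large $d$ and then large $n$, with probability at least $0.9$ the event of Lemma 3 holds and
$$\Phi(G)\ge c\ell\sqrt{\log d/n}.$$

Let $M$ attain $\Phi(G)$. By the triangle inequality, $\Theta_\star+h(M-J,\ J-Q/r)$ is feasible for $0\le h\le1/4$. By (8), its loss exceeds $f_n(\Theta_\star)$ by at most $12h^2/r-ch\ell\sqrt{\log d/n}$. For large $n$ the minimizing $h$ is below $1/4$. Hence the minimum in (1) is at most $f_n(\Theta_\star)-cr\ell^2\log d/n$.

For any minimizer, put $A=\hat S-S_\star$ and $Z=\hat S+\hat L-\Gamma_\star$. Then (8) and Lemma 3 give
$$\frac{cr\ell^2\log d}{n}\le\langle G,Z\rangle-\frac19\|Z\|_F^2\le\frac{Crd}{n}+C\sqrt{\frac{d\log d}{n}}\;a(A).$$
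For large $d$ we have $\ell^2\ge\delta d/2$, and the first term on the right can be absorbed into the left side. So $a(A)\ge c_\epsilon r\sqrt{d\log d/n}$. Lemma 2 gives $a(A)\le C\sqrt r\|Z\|_F$, and the definition of $\mathcal C_S$ gives $a(A)\le\sqrt\nu\|A\|_F\le\|A\|_F$. Both claims follow. ∎

## B Proof of propositions and corollary

### B.1 Proof of Proposition 1

For $(i,j)\in\Omega$, take $A=-\operatorname{sign}(S_\star)_{ij}\,\iota_i\iota_j^\top\in\mathcal C_S$. By (5), $B=-A-Q/r\in\mathcal C_L$, and $\|A+B\|_F^2=1/r$.

Next take $B=\pm\iota_1v^\top\in T$, with the sign chosen so that $\langle Q,B\rangle\le0$. Then $B\in\mathcal C_L$. By (5), $A=-B-\|v\|_1F/(\nu\sqrt d)\in\mathcal C_S$, and $\|A+B\|_F^2=\|v\|_1^2/s$. The result follows from (2) and $\|v\|_1^2\le d$. ∎

### B.2 Proof of Proposition 2

All estimates below hold simultaneously with probability $1-o(1)$. We use concentration on spheres and Stiefel manifolds [20, Chapter 5]: a $1$-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-cdu^2}$.

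Put $\tau^2=(r+\log d)\log d/d$, so that $\tau^2\log d\le2\delta$ for large $d$. By concentration, all rows of $U$ and $V$ have squared norm at most $C(r+\log d)/d$. Given $U$, the entry $Q_{ij}$ is $\|U^\top\iota_i\|_2$ times a coordinate of a uniform unit vector. Hence $\sqrt d\|Q\|_\infty\le C\tau$.

**(G1).** The distance in (G1) is a $1$-Lipschitz function of $w$. Writing a uniform $w$ as a normalized Gaussian vector, its mean is $O(d^{-1/4})$ by [19, Theorem 1]. A union bound over $\epsilon/3$-nets of the two unit spheres leaves a failure probability at most $4(9/\epsilon)^re^{-c\epsilon^2d}=o(1)$.

**(G2).** The number of nonzero entries in a row or column is at most $d\|F\|^2$. In case (a), $\|F\|\le\sqrt\delta$. In case (b), $\|F\|\le C(\sqrt p+\sqrt{\log d/d})\le C\sqrt\delta$ by [21, Corollary 3.12].

**(G3), case (a).** Take $W_L=Q$ and $W_S=F$. We have already bounded $\sqrt d\|Q\|_\infty$ and $\|F\|$. The quantities $\|\mathcal P_\Omega Q\|_F$, $\|U^\top F\|_F$ and $\|FV\|_F$ are $\sqrt2$-Lipschitz in $(U,V)$, and each has second moment $rs/d^2\le\delta$. So each is at most $\epsilon/2$. Since $\|\mathcal P_TF\|_F\le\|U^\top F\|_F+\|FV\|_F$, (G3) follows.

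**(G3), case (b).** We use the following facts from [4, Theorem 2.6 and Lemmas 3.1, 3.2]. Let $\Omega'$ be a Bernoulli set with parameter $q\ge C\tau^2$, let $\mathcal R=q^{-1}\mathcal P_{\Omega'}$, and fix $M\in T$. With probability $1-O(d^{-10})$,
$$\|\mathcal P_T-\mathcal P_T\mathcal R\mathcal P_T\|\le\frac{C\tau}{\sqrt q},\quad \|M-\mathcal P_T\mathcal RM\|_\infty\le\frac{C\tau}{\sqrt q}\|M\|_\infty,\quad \|M-\mathcal RM\|\le C\sqrt{\frac{d\log d}{q}}\|M\|_\infty. \tag{11}$$

Realize $\Omega^c$ as the union of $j_0=\lceil3\log_2d\rceil$ independent Bernoulli sets. The first has parameter $1-2p$. The others have parameter $1-2^{-1/(j_0-1)}\ge c/\log d$. The large first set is what controls the Frobenius norm. With the corresponding operators $\mathcal R_j$, define
$$M_0=Q,\qquad M_j=M_{j-1}-\mathcal P_T\mathcal R_jM_{j-1},\qquad W_L=\sum_{j=1}^{j_0}\mathcal R_jM_{j-1}.$$
By (11), $\|M_1\|_F\le C\tau\sqrt r$ and $\sqrt d\|M_1\|_\infty\le C\tau^2$, and each later step at least halves both norms. Consequently $\mathcal P_\Omega W_L=0$, $\|\mathcal P_TW_L-Q\|_F=\|M_{j_0}\|_F\le d^{-2}$, and
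$$\sqrt d\|W_L\|_\infty+\|\mathcal P_{T^\perp}W_L\|\le C\tau\sqrt{\log d}+C\tau^2\log d .$$
The identity $\|\mathcal RM\|_F^2=q^{-1}\langle M,\mathcal RM\rangle$ and the first bound in (11) give $\|\mathcal R_1Q-Q\|_F^2\le C(p+\tau)r$. For $j\ge2$ they give $\|\mathcal R_jM_{j-1}\|_F\le C\sqrt{\log d}\,\|M_{j-1}\|_F$. Hence
$$\|W_L-Q\|_F\le C\big(\sqrt{p+\tau}+\tau\sqrt{\log d}\big)\sqrt r .$$

For $W_S$, let $\lambda=\|\mathcal P_\Omega\mathcal P_T\|$. Applying (11) to $\Omega^c$ gives $\lambda^2\le p+C\tau$. Put $\mathcal N=(\mathcal I-\mathcal P_\Omega\mathcal P_T\mathcal P_\Omega)^{-1}$ and $W_S=\mathcal P_{T^\perp}\mathcal NF$. Then
$$\mathcal P_TW_S=0,\qquad \mathcal P_\Omega W_S=F,\qquad W_S-F=-\mathcal P_{\Omega^c}\mathcal P_T\mathcal P_\Omega\mathcal NF,$$
so $\|W_S-F\|_F\le2\lambda\sqrt\nu$.

Given $\Omega,U,V$, the variable $\langle M,W_S-F\rangle$ is a Rademacher sum whose coefficient vector has norm at most $2\lambda\|\mathcal P_T\mathcal P_{\Omega^c}M\|_F/\sqrt d$. Hoeffding's inequality over a net of unit rank-one matrices gives $\|W_S-F\|\le C\lambda$. Over the matrices $\iota_i\iota_j^\top$, it gives $\sqrt d\|W_S-F\|_\infty\le C\lambda\tau$.

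Thus every inequality in (G3) holds with $C\delta^{1/4}$ in place of $\epsilon$. This is at most $\epsilon$ when $c_0$ is small. ∎

### B.3 Proof of Corollary 1

Put $A_k=S_k-S_\star$, $B_k=L_k-L_\star$ and $\varrho=1-\mu(1-\cos\theta)$. The optimality condition of the projection gives $\|A_{k+1}\|_F^2\le\langle A_{k+1},(1-\mu)A_k-\mu B_k\rangle$. Hence
$$\|A_{k+1}\|_F\le(1-\mu)\|A_k\|_F+\mu\cos\theta\,\|B_k\|_F .$$
Together with the symmetric inequality for $B_{k+1}$, this gives $\Delta_{k+1}\le\varrho\Delta_k$.

Conversely, let the unit matrices $A,B$ attain $\cos\theta$. By (2), $\mathcal P_{\mathcal C_S}(-B)=\cos\theta\,A$. So $-B-\cos\theta\,A$ lies in the polar cone of $\mathcal C_S$ and is orthogonal to $A$. It follows that $\mathcal P_{\mathcal C_S}((1-\mu)A-\mu B)=\varrho A$, and likewise $\mathcal P_{\mathcal C_L}((1-\mu)B-\mu A)=\varrho B$.

If a closed convex set $\mathcal K$ has tangent cone $\mathcal C$ at $x\in\mathcal K$, then $\mathcal P_{\mathcal K}(x+hy)=x+h\mathcal P_{\mathcal C}(y)+o(h)$ as $h\downarrow0$ [22]. Start from the projection of $\Theta_\star+h(A,B)$ onto the feasible set. Since projections are nonexpansive, induction gives $(A_k,B_k)=h\varrho^k(A,B)+o(h)$. Letting $h\downarrow0$ proves the equality. The last statement follows from Theorem 1. ∎

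## C Proof of auxiliary lemmas

### C.1 Proof of Lemma 1

Let $w$ be a unit vector in the range of $V$. By (G1), its soft thresholding at level $t/\sqrt d$ has norm at most $\sqrt{m_2(t)}+\epsilon$. The remainder has entries of magnitude at most $t/\sqrt d$. Maximizing $\langle w,z\rangle$ over $w$, we obtain for all $z\in\mathbb R^d$ and all index sets $J$
$$\|P_Vz\|_2\le\Big(\sqrt{m_2(t)}+\epsilon+t\sqrt{|J|/d}\Big)\|z\|_2+\frac t{\sqrt d}\|z_{J^c}\|_1. \tag{12}$$
Let $a_i$ be the contribution of row $i$ to $a(H)$. Apply (12) to each row, with $J$ the support of that row of $S_\star$. Minkowski's inequality gives
$$\|HP_V\|_F\le\big(\sqrt{m_2(t)}+\epsilon+t\sqrt\epsilon\big)\|H\|_F+t\Big(\sum_ia_i^2\Big)^{1/2}, \tag{13}$$
and $(\sum_ia_i^2)^{1/2}\le a(H)$. The same argument applies to $P_UH$ with columns in place of rows. Since
$$\|\mathcal P_TH\|_F^2\le\|HP_V\|_F^2+\|P_UH\|_F^2, \tag{14}$$
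part (i) follows.

For (ii), we show that the two terms in (14) essentially use disjoint parts of $H$. Let $\|H\|_F+a(H)\le K$, and fix $u,t'>0$. Let $I$ and $J$ be the sets of rows and columns that contribute more than $u$ to $a(H)$. Then $|I|,|J|\le K/u$. Let $H'$ and $H''$ be the restrictions of $H$ to $I\times J^c$ and $I^c\times J$.

The rows of $H-H'$ indexed by $I$ are supported on $J$, and $|J|/d\to0$ because $d\ge1/\epsilon$. We apply (12) to them with parameter $t'$. The other rows satisfy $\sum_{i\notin I}a_i^2\le Ku$, and we apply (13) to them with parameter $t'$. This gives
$$\|(H-H')P_V\|_F\le\zeta+o(1),\qquad \zeta=2K\sqrt{m_2(t')}+t'\sqrt{Ku}.$$
Applying (13) to $H'$ with parameter $t$, we get
$$\|HP_V\|_F\le\sqrt{m_2(t)}\,\|H'\|_F+t\,a(H')+\zeta+o(1).$$
By symmetry, the same bound holds for $\|P_UH\|_F$ with $H''$ in place of $H'$. The supports of $H'$ and $H''$ are disjoint. Hence (14) and the triangle inequality in $\mathbb R^2$ give
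$$\|\mathcal P_TH\|_F\le\sqrt{m_2(t)}\,\|H\|_F+t\,a(H)+\sqrt2\,\zeta+o(1).$$
Choosing $t'$ large and then $u$ small makes $\zeta$ arbitrarily small. ∎

### C.2 Proof of Lemma 2

Let $N=\|A\|_F+\|B\|_F+a(A)+b(B)$. For every matrix $M$,
$$|\langle M,A\rangle|\le\|M\|_{(S)}(\|A\|_F+a(A)),\qquad |\langle M,B\rangle|\le\|M\|_{(L)}(\|B\|_F+b(B)).$$
We apply these bounds and (G3) to the identity
$$\langle Q,A\rangle=\langle W_L,A\rangle+\langle W_L-Q,B\rangle-\langle W_L-Q,Z\rangle$$
and to its counterpart for $\langle F,B\rangle$. This gives
$$|\langle Q,A\rangle|\le\epsilon N+\epsilon\sqrt r\|Z\|_F,\qquad |\langle F,B\rangle|\le\epsilon N+\epsilon\sqrt\nu\|Z\|_F. \tag{15}$$
The definitions of the cones now yield
$$a(A)+b(B)\le-\langle F+Q,Z\rangle+\langle F,B\rangle+\langle Q,A\rangle\le C\sqrt D\|Z\|_F+2\epsilon N .$$

Fix $t_0$ with $\sqrt{m_2(t_0)}\le1/8$, and take $\epsilon_0$ so small that $\epsilon_0+t_0\sqrt{\epsilon_0}\le1/8$. By Lemma 1(i),
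$$\|A\|_F\le\|\mathcal P_TA\|_F+\|\mathcal P_{T^\perp}A\|_F\le\tfrac12\|A\|_F+2t_0\,a(A)+b(B)+\|Z\|_F .$$
Since $\|B\|_F\le\|A\|_F+\|Z\|_F$, we get $N\le C\sqrt D\|Z\|_F+C\epsilon N$. For small $\epsilon_0$ this proves the first claim, and (15) then proves the second. Finally,
$$|\langle Q,F\rangle|\le|\langle Q-W_L,F\rangle|+|\langle\mathcal P_\Omega W_L,F\rangle|\le(\epsilon\sqrt r+\epsilon)\sqrt\nu\le2\epsilon\sqrt{r\nu}.\qquad∎$$

### C.3 Proof of Lemma 3

By [14, Proposition 2.4], for each unit vector $v$,
$$\mathbb P\big(|v^\top(\hat\Sigma-\Sigma_x)v|>\kappa_{\max}u\big)\le2e^{-cn\min\{u,u^2\}}.$$
Take $u=1/(4\kappa)$ and a $1/4$-net of the sphere. Since $n\ge C\kappa^2d$, the event $\mathcal E=\{\|\hat\Sigma-\Sigma_x\|\le\kappa_{\min}/2\}$ has probability at least $1-2e^{-d}$. This gives the first claim.

For a fixed matrix $M$, we have $n\langle G,M\rangle=\sum_tx_t^\top Me_{t+1}$. Conditionally on the past, each summand is a centered Gaussian with variance at most $\|\Sigma_e\|\|M^\top x_t\|_2^2$. Hence, for every $\lambda$,
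$$\mathbb E\exp\big(\lambda n\langle G,M\rangle-\tfrac12\lambda^2\|\Sigma_e\|\|XM\|_F^2\big)\le1 .$$
On $\mathcal E$ we have $\|XM\|_F^2\le\frac32n\kappa_{\max}\|M\|_F^2$. Optimizing over $\lambda$ gives
$$\mathbb P\big(\{\langle G,M\rangle>u\,\varsigma\|M\|_F\}\cap\mathcal E\big)\le e^{-u^2/3}.$$

Let $\Pi$ be the orthogonal projection onto the sum of $T$ and the space of matrices supported on $\Omega$. Its rank is at most $2dD$. We apply the last bound to a net of the unit sphere in the range of $\Pi$. We also apply it to $\Pi^\perp M$, with $M$ ranging over a net of unit rank-one matrices and over the matrices $\pm\iota_i\iota_j^\top$. With probability at least $1-Cd^{-10}$, this gives
$$\|\Pi G\|_F\le C\varsigma\sqrt{dD},\qquad \|\Pi^\perp G\|\le C\varsigma\sqrt d,\qquad \|\Pi^\perp G\|_\infty\le C\varsigma\sqrt{\log d}.$$
Therefore
$$\begin{aligned}\langle G,Z\rangle&=\langle\Pi G,Z\rangle+\langle\Pi^\perp G,\mathcal P_{T^\perp}B\rangle+\langle\Pi^\perp G,\mathcal P_{\Omega^c}A\rangle\\&\le C\varsigma\big(\sqrt{dD}\,\|Z\|_F+\sqrt d\,b(B)+\sqrt{d\log d}\;a(A)\big).\end{aligned}$$
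Lemma 2 gives $b(B)\le C\sqrt D\|Z\|_F$, which completes the proof. ∎
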